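\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\p{\partial}
\def\D{\mathrm{D}}
\def\dd{\mathrm{d}}
\def\DEL{\mathrm{DEL}}
\def\rk{\operatorname{rk}}
\def\PP{\mathcal{P}}

\begin{document}

\title{Which continuous field theories are discrete field theories? Exact discrete Lagrangians and Darboux integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Snapshots of a regular mechanical system obey a discrete variational principle exactly. This justifies learning discrete Lagrangians from observed motions. We determine when the same holds for fields.
For analytic quasilinear second-order systems with a scalar, non-degenerate principal part, we count the independent values that solutions take on a block of a fine mesh. Either there are at least as many as the block has nodes, which excludes exact difference schemes, or on a suitable mesh their number grows only like the boundary of the block. The second case occurs precisely for the Darboux integrable systems $u_{\xi\eta}=f(u,u_\xi,u_\eta)$.
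It follows that only two regular analytic first-order scalar field theories have exact discrete Lagrangian densities: the wave equation with a constant source and Liouville's equation. For the latter we give a four-point density whose discrete solutions are exactly the sampled continuous solutions.
For all other analytic scalar semilinear wave equations, no finite set of points carries an exact relation. On their data, Gaussian process learning of a discrete density diverges or has a degenerate limit, although the predicted uncertainty tends to zero.
\end{abstract}

\section{Introduction}

Discrete Lagrangian densities are finite-dimensional models of field theories. They are used in numerical integration \cite{MPS} and in machine learning \cite{Qin,OO,OffenPDE}. Offen \cite{OffenPDE} learns such a density by conditioning a Gaussian process on the discrete Euler--Lagrange equation at observed stencils. He proves convergence under the hypothesis that the observations obey some discrete field theory exactly, and his experiments use data generated by difference equations.

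Observations of a continuous field, however, are samples of a solution of a differential equation. This article determines the differential equations for which the hypothesis can hold in a non-trivial way.

\paragraph{Exact discrete Lagrangians in mechanics}
Consider a regular Lagrangian ordinary differential equation and a small time step. The action along the motion joining two nearby positions is an exact discrete Lagrangian: its discrete Euler--Lagrange equation is satisfied by the snapshots of true motions \cite[\S1.6]{MW}. No solution formula is needed for this. In \cite[\S1.3]{OffenODE} this fact is the reason given for learning a discrete rather than a continuous Lagrangian.

\paragraph{Exact schemes for field theories}
For partial differential equations, the analogous construction gives a functional of infinite-dimensional boundary data \cite{VLL}. Finitely many point values may nevertheless be related. The classical example is the identity
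\begin{equation}\label{eq:dAlembert}
u(t+h,x)+u(t-h,x)=u(t,x+h)+u(t,x-h)
\end{equation}
for solutions of $u_{tt}=u_{xx}$. Exact schemes are known for several other equations with explicit general solutions \cite{Mickens}. We know of no earlier characterisation of the equations that admit one. The difficulty is that the stencil may be large and the relation may be an arbitrary nonlinear function, with arbitrary dependence on the mesh width.

\paragraph{Darboux integrability}
The answer is a classical notion. A hyperbolic system in the plane is Darboux integrable if enough functions of the field and its derivatives are constant along each family of characteristics. Such systems have been studied through Laplace invariants \cite{AK,JA,ZS}, characteristic Lie algebras \cite{LSS} and superposition formulas \cite{AFV}. Difference equations that share this type of integrability are constructed in \cite{Hirota,AS,HZS}. Our requirement is different: the samples of \emph{every} continuous solution must satisfy the difference equation.

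\paragraph{Novelty of article}
\begin{enumerate}
\item For analytic quasilinear systems with a scalar, non-degenerate principal part, we show that exact discretisability is equivalent to Darboux integrability (Theorem~\ref{thm:main}). The numbers of independent variables and of field components are arbitrary.
\item We classify the regular analytic first-order scalar field theories that have exact discrete Lagrangian densities (Theorem~\ref{thm:scalar}). There is one nonlinear case, and we give its density explicitly (Proposition~\ref{prop:Liouville}).
\item For semilinear wave equations we prove the obstruction on every finite set of points, without a smallness condition (Theorem~\ref{thm:fixed}). This includes the Klein--Gordon equation and the sine-Gordon equation.
\item We determine what happens when the method of \cite{OffenPDE} is applied to such data (Corollary~\ref{cor:GP}).
\end{enumerate}

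The proof views the field equation as a control system along a characteristic. Its main observation is that the amplitudes of high-frequency solutions in the sense of Lax \cite{Lax} detect all relations between point values, and that their jets are the controllability matrices of Silverman and Meadows \cite{SM}. To pass from these matrices to integrals we use an integrability argument known in nonlinear control theory \cite{AMP}. For scalar equations, the corresponding passage from the linearisation to Darboux integrability is due to the authors of \cite{JA,ZS}; see also \cite{AK}. We give the arguments in the form in which they are needed.

\paragraph{Outline}
Section~\ref{sec:background} defines exact schemes and Darboux integrability. Section~\ref{sec:examples} presents the two exact scalar theories. Section~\ref{sec:analysis} states and proves the classification. Section~\ref{sec:learning} applies it to the data-driven framework, and Section~\ref{sec:summary} lists what remains open. Appendix~\ref{app:Lie} proves the version of a theorem of Lie that we use.

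\section{Continuous and discrete field theories}\label{sec:background}

\subsection{Field equations}

We consider autonomous systems
\begin{equation}\label{eq:PDE}
\sum_{k,l=1}^n a^{kl}(u,\nabla u)\,u_{x_kx_l}=b(u,\nabla u),\qquad x\in\R^n,\quad u(x)\in\R^d,\quad n\ge2.
\end{equation}
The $a^{kl}$ are scalars and form an invertible symmetric matrix of any signature. The functions $a$ and $b$ are real analytic on a connected open set $Z\subset\R^d\times\R^{nd}$. Solutions are of class $\mathcal C^2$ and satisfy $(u,\nabla u)\in Z$.

This class contains harmonic maps, wave maps and systems of semilinear wave equations. For $d=1$ it contains the Euler--Lagrange equation of every analytic density $L(u,\nabla u)$ that is \emph{regular}, i.e.\ whose Hessian with respect to $\nabla u$ is invertible.

\subsection{Exact densities and exact schemes}

Let $X\subset\R^n$ be finite. A \emph{sample} on $X$ is the restriction $u|_X\in(\R^d)^X$ of a solution defined on a convex neighbourhood of $X$.

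Let $\Gamma\subset\R^n$ be a lattice and $h>0$ a mesh width. A discrete Lagrangian density $L_d$ is a $\mathcal C^1$ function of the field values on $hQ$, where the \emph{cell} $Q\subset\Gamma$ is finite. Its discrete Euler--Lagrange operator is
\[
\DEL(L_d)(\mathfrak u)=\sum_{c\in Q}\nabla_cL_d\big(\mathfrak u|_{h(Q-c)}\big).
\]
Here $\nabla_c$ is the gradient in the argument with index $c$, and $\mathfrak u$ collects the values on the stencil $h(Q-Q)$.

\begin{definition}
Let $d=1$. The density $L_d$ is \emph{exact} if $\DEL(L_d)$ is defined and vanishes at every sample on $h(Q-Q)$, but does not vanish identically on any non-empty open set.
\end{definition}

The last requirement is a weak form of non-degeneracy that excludes null Lagrangians. To treat variational and non-variational relations together, we count independent values.

\begin{definition}
The \emph{rank} $\rk(X)$ is the largest rank of the derivative of $s\mapsto u_s|_X$, taken over all finite-dimensional $\mathcal C^1$ families $(u_s)$ of solutions on a convex neighbourhood of $X$. It is zero if there are no such solutions.
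\end{definition}

The rank is invariant under translations of $X$ and changes of the field variable. If $\rk(X)=d|X|$, then the set of samples on $X$ has non-empty interior.

Fix a basis of $\Gamma$ and order the nodes lexicographically. Let $B_K$ be the block of $K^n$ nodes with coordinates in $\{1,\dots,K\}$. An \emph{exact scheme} with finite stencil $S\subset\Gamma$ and mesh width $h$ is an $\R^d$-valued $\mathcal C^1$ function that vanishes at every sample on $hS$, and whose derivative with respect to the value at the last node is invertible there.

\begin{lemma}\label{lem:boundary}
If an exact scheme with stencil $S$ and mesh width $h$ exists, then $\rk(hB_K)\le CK^{n-1}$ for all $K$. The constant $C$ depends only on $S$ and $d$.
\end{lemma}

\begin{proof}
Let $s_*$ be the last node of $S$. Differentiate the scheme along a family of solutions. If $x-s_*+S\subset B_K$, the variation at $hx$ is a linear function of the variations at preceding nodes. This applies to all but $O(K^{n-1})$ nodes $x\in B_K$.
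\end{proof}

\subsection{Darboux integrability}

Consider the special case
\begin{equation}\label{eq:hyp}
u_{\xi\eta}=f(u,u_\xi,u_\eta)
\end{equation}
of \eqref{eq:PDE}. All mixed derivatives can be eliminated by means of the equation. A \emph{jet} is therefore a list of values of
\[
q_j=\p_\eta^ju\quad(j\ge0),\qquad p_j=\p_\xi^ju\quad(j\ge1),\qquad\text{with }(q_0,p_1,q_1)\in Z.
\]

\begin{definition}
A \emph{complete $\xi$-integral} is an analytic $\R^d$-valued function $I(\xi,\eta,q_0,\dots,q_m)$, $m\ge1$, with the following properties on some non-empty open set of points and jets: $\p I/\p q_m$ is invertible, and the total $\xi$-derivative of $I$ vanishes by virtue of \eqref{eq:hyp}. Complete $\eta$-integrals are defined by exchanging $\xi$ and $\eta$. The system is \emph{Darboux integrable} if it has complete integrals of both kinds.
\end{definition}

Examples with $d>1$ are the Toda field theories of semisimple Lie algebras \cite{LSS}.

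\section{Two exact discrete field theories}\label{sec:examples}

As in \cite{OffenPDE}, upper and lower signs denote shifts in the first and second mesh direction.

\subsection{Wave equation}

Put $\xi=(t+x)/2$ and $\eta=(t-x)/2$, so that $u_{\xi\eta}=u_{tt}-u_{xx}$. For the equation $u_{\xi\eta}=\mu$ with constant $\mu$, take the mesh $\Delta t=\Delta x=h$ and the three-point density
\begin{equation}\label{eq:LdWave}
L_d(u,u^+,u_+)=\tfrac12(u^+-u)^2-\tfrac12(u_+-u)^2+\mu h^2u.
\end{equation}
Its discrete Euler--Lagrange equation is $u^++u^--u_+-u_-=\mu h^2$. Integration of the differential equation over a characteristic square shows that it is exact. For $\mu=0$ this is the well-known identity \eqref{eq:dAlembert}.

\subsection{Liouville's equation}

For the equation
\begin{equation}\label{eq:Liouville}
u_{\xi\eta}=e^{-2u}
\end{equation}
take the characteristic mesh $u^i_j=u(ih,jh)$. On the set where $w:=u+u^+_+-u^+-u_+$ is positive, define the four-point density
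\begin{equation}\label{eq:LdLiouville}
L_d(u,u^+,u_+,u^+_+)=\mathrm{Li}_2(e^{-w})-(u^+-u)(u^+_+-u^+),
\end{equation}
where $\mathrm{Li}_2(z)=\sum_{k\ge1}z^k/k^2$.

\begin{proposition}\label{prop:Liouville}
Let $h>0$ and $K\ge2$. A discrete field on $hB_K$ is a sample of a solution of \eqref{eq:Liouville} if and only if $w>0$ on every cell and $\DEL(L_d)=0$ at every interior node. The density \eqref{eq:LdLiouville} is exact.
\end{proposition}

\begin{proof}
Put $\tau=e^u$ and $T^i_j=\tau^i_j\tau^{i+1}_{j+1}-\tau^{i+1}_j\tau^i_{j+1}$. On each cell, $T>0$ is equivalent to $w>0$, and then $\log T=u+u^+_++\log(1-e^{-w})$.

The dilogarithm contributes to $\DEL(L_d)$ the alternating sum of $\log(1-e^{-w})$ over the four cells at a node. The quadratic term contributes
\[
2u+u^+_++u^-_--u^+-u^--u_+-u_-,
\]
which is the alternating sum of $u+u^+_+$ over these cells. Hence, at the node $(i,j)$,
\begin{equation}\label{eq:DELLiouville}
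\DEL(L_d)=\log\frac{T^i_j\,T^{i-1}_{j-1}}{T^{i-1}_j\,T^i_{j-1}}.
\end{equation}
Its derivative with respect to $u^+_+$ is $1/(1-e^{-w})\neq0$, so it does not vanish on an open set.

Let $u$ solve \eqref{eq:Liouville} on a rectangle. Then $w=\iint e^{-2u}>0$ on each cell. The function $\tau_{\xi\xi}/\tau=u_{\xi\xi}+u_\xi^2$ is independent of $\eta$. Thus all functions $\tau(\cdot,\eta)$ solve the same linear second-order equation, and $\tau=\alpha(\xi)\cdot\beta(\eta)$ with $\R^2$-valued $\alpha,\beta$. Writing $\alpha_i=\alpha(ih)$ and $\beta_j=\beta(jh)$, we obtain
\begin{equation}\label{eq:minors}
T^i_j=\det(\alpha_i,\alpha_{i+1})\det(\beta_j,\beta_{j+1}),
\end{equation}
so \eqref{eq:DELLiouville} vanishes.

Conversely, assume that $T>0$ and that \eqref{eq:DELLiouville} vanishes. By the Desnanot--Jacobi identity, all contiguous $3\times3$ minors of $(\tau^i_j)$ vanish. Since $T\neq0$, this determines the matrix recursively from its first two rows and columns. It therefore equals the rank-two matrix with these rows and columns. So $\tau^i_j=\alpha_i\cdot\beta_j$ for some vectors in $\R^2$, and \eqref{eq:minors} holds. After a reflection, all determinants in \eqref{eq:minors} are positive.

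The polar angle thus increases by less than $\pi$ from $\alpha_i$ to $\alpha_{i+1}$. Choose a smooth polar curve $r(\theta)>0$ through these points with $\int r^2\,\dd\theta=h$ between consecutive ones. Parametrise it by $\dd\xi=r^2\,\dd\theta$. This gives a curve with $\alpha(ih)=\alpha_i$ and $\det(\alpha,\alpha')=1$. Construct $\beta$ in the same way. On each cell, $\tau=\alpha(\xi)\cdot\beta(\eta)$ is a non-trivial non-negative combination of its four corner values, so it is positive. Finally,
\[
\tau\tau_{\xi\eta}-\tau_\xi\tau_\eta=\det(\alpha,\alpha')\det(\beta,\beta')=1,
\]
which is \eqref{eq:Liouville} for $u=\log\tau$.
\end{proof}

\begin{remark}
The factorisation of $\tau$ is Liouville's classical solution formula, and dilogarithms are familiar from quantum lattice Liouville theory \cite{FKV}. Hirota's discrete Liouville equation \cite{Hirota} prescribes a constant value of $T$. By \eqref{eq:minors}, it holds only for special samples.
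\end{remark}

\section{Classification}\label{sec:analysis}

\subsection{Statement of the classification theorems}

\begin{theorem}\label{thm:main}
For a system \eqref{eq:PDE} the following are equivalent.
\begin{enumerate}
\item[(i)] There are a finite set $S\subset\R^n$ and a sequence $h\to0$ along which $\rk(hS)<|S|$.
\item[(ii)] We have $n=2$, and in suitable linear coordinates the system has the form \eqref{eq:hyp} and is Darboux integrable.
\item[(iii)] There are a lattice and a constant $C$ such that $\rk(hB_K)\le CK^{n-1}$ for all $h>0$ and all $K$.
\end{enumerate}
If these conditions fail, then for each stencil there is no exact scheme once $h$ is sufficiently small.

If they hold, there is a $K$, independent of $h$, with the following property. Among the solutions on the rectangle spanned by $hB_K$, each member of an open dense set has a $\mathcal C^2$-neighbourhood on which the value at one node is an analytic function of the values at the preceding nodes.
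\end{theorem}

\begin{theorem}\label{thm:scalar}
Let $d=1$ and $n\ge2$. Let $L(u,\nabla u)$ be a regular analytic Lagrangian density on the product of an open interval and a connected open subset of $\R^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are a finite set $S$ and a sequence $h\to0$ along which the set of samples on $hS$ has empty interior.
\item[(b)] For some lattice and cell, an exact discrete Lagrangian density exists for every $h>0$.
\item[(c)] We have $n=2$, and a linear change of coordinates and an analytic change of the field variable turn the Euler--Lagrange equation into
\[
u_{\xi\eta}=\mu\quad(\mu\in\R)\qquad\text{or}\qquad u_{\xi\eta}=e^{-2u}.
\]
\end{enumerate}
\end{theorem}

In these theorems the stencil is fixed before the mesh is refined. For wave equations the next result also covers coarse meshes and stencils of any size.

\begin{theorem}\label{thm:fixed}
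Let $V\colon\R^d\to\R$ be analytic and consider
\begin{equation}\label{eq:wave}
u_{tt}-\Delta u+\nabla V(u)=0
\end{equation}
in $n\ge2$ independent variables. If $n=2$, assume that the system is not Darboux integrable; for $d=1$ this holds unless $V'(u)=\mu e^{\lambda u}$ with $\mu,\lambda\in\R$. Let $R$ be a compact characteristic rectangle if $n=2$, and a compact truncated backward light cone if $n\ge3$.

Then for every finite set $X\subset R$, the derivative of $u\mapsto u|_X$ has rank at least $|X|$ at a $\mathcal C^\infty$-dense set of smooth solutions on $R$.
\end{theorem}

\subsection{Setting and proof of Theorem~\ref{thm:main}}

We first prepare three statements about systems of the form \eqref{eq:hyp}. Rectangles are compact and have sides parallel to the axes. The linearisation at a solution $u$ is
\[
\PP v=v_{\xi\eta}-f_{p_1}v_\xi-f_{q_1}v_\eta-f_uv.
\]

The Goursat problem prescribes the solution on one horizontal and one vertical line. It is equivalent to a Volterra integral equation, and Picard iteration gives the following standard facts. The nonlinear problem is uniquely solvable near the crossing point, and smooth data give smooth solutions. In particular, every finite part of a jet is realised by a solution. The linear problem $\PP v=g$ is well posed on the whole rectangle. Its solution is analytic if the coefficients and data are, as one sees by iterating on a product of convex complex neighbourhoods.

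By the implicit function theorem, the $\mathcal C^k$ solutions on a rectangle ($k\ge2$) therefore form an analytic Banach manifold. It is parametrised by an open set of Goursat data, and its tangent space at $u$ is $\ker\PP$.

\subsubsection*{The field equation as a control system}

Define
\[
F_0=p_1,\qquad F_{j+1}=\sum_{i\le j}\frac{\p F_j}{\p q_i}\,q_{i+1}+\frac{\p F_j}{\p p_1}\,f.
\]
Then $F_j$ depends only on $q_0,\dots,q_j$ and $p_1$, and solutions satisfy $\p_\xi q_j=F_j$. For fixed $m\ge0$ put $y=(q_0,\dots,q_m)$ and $F=(F_0,\dots,F_m)$. Along each horizontal line we have the control system
\[
\p_\xi y=F(y,p_1)
\]
with control $p_1$. On functions of $y,p_1,p_2,\dots$ the total $\xi$-derivative is
\[
\D=F\cdot\p_y+\sum_{j\ge1}p_{j+1}\cdot\p_{p_j}.
\]
Define matrices of size $d(m+1)\times d$ by
\begin{equation}\label{eq:Y}
Y_0=F_{p_1},\qquad Y_{k+1}=F_yY_k-\D Y_k.
\end{equation}
Regarding their columns as vector fields in the $y$-directions, we have
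\begin{equation}\label{eq:brackets}
[\p_{p_{j+1}},\D]=\p_{p_j},\qquad[\p_{p_1},\D]=Y_0,\qquad[Y_k,\D]=Y_{k+1}.
\end{equation}

Let $r_m$ be the maximum over all jets of the dimension spanned by the columns of $Y_0,Y_1,\dots$. Since $Z$ is connected, the maximum is attained outside the zero set of a non-zero analytic function. It equals the dimension of the span $\mathcal Y$ of these columns over the field $\mathcal K$ of quotients of analytic functions of finitely many jet variables. Deleting the last block row of $Y_k$ gives the matrix $Y_k$ of order $m-1$. Hence $d=r_0\le r_1\le\dots$.

\begin{proposition}\label{prop:integrals}
The following are equivalent: (1) a complete $\xi$-integral exists; (2) the sequence $(r_m)$ is bounded; (3) $r_m=r_{m-1}$ for some $m\ge1$.
\end{proposition}

\begin{proof}
Let $I$ be a complete $\xi$-integral of order $m$. It is annihilated by $\p_{p_1}$ and by $\p_\xi+\D$. As the $Y_k$ do not depend on $\xi$, \eqref{eq:brackets} gives $I_yY_k=0$ for all $k$. On an open set of jets this expresses the last block row of $Y_k$ through the others, with coefficients independent of $k$. So $r_m=r_{m-1}$. The total $\eta$-derivatives of $I$ are complete $\xi$-integrals of all higher orders. Thus (1) implies (2). Clearly (2) implies (3).

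Assume (3). Split the scalar coordinates as $y=(y',y'')$ so that $\mathcal Y$ is a graph $\{v'=Mv''\}$ with a matrix $M$ over $\mathcal K$. Split $F=(F',F'')$ accordingly. By \eqref{eq:Y} and the product rule, $\mathcal Y$ is invariant under $v\mapsto F_yv-\D v$. Applying this to the basis $\binom{M}{\mathrm{Id}}$ gives
\begin{equation}\label{eq:Riccati}
\D M=F'_{y'}M+F'_{y''}-M\big(F''_{y'}M+F''_{y''}\big).
\end{equation}
Suppose that $M$ depends on some $p_j$, and take the largest such $j\ge1$. The derivative of the left side with respect to $p_{j+1}$ is $\p_{p_j}M\neq0$, whereas the right side does not depend on $p_{j+1}$. Hence $M$ is independent of all $p_j$.

Let $\mathcal E$ be the $\mathcal K$-span of $\mathcal Y$ and all $\p_{p_j}$. By \eqref{eq:brackets}, $[\mathcal E,\D]\subset\mathcal E$. The set
\[
\mathcal N=\{W\in\mathcal E:[W,\mathcal E]\subset\mathcal E\}
\]
is a $\mathcal K$-subspace. It contains each $\p_{p_j}$, because $M$ is independent of $p_j$. By the Jacobi identity it is invariant under $W\mapsto[W,\D]$. It therefore contains all columns of all $Y_k$, and $\mathcal N=\mathcal E$.

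Thus, near a generic jet, $\mathcal Y$ is an involutive analytic distribution on $y$-space. By the Frobenius theorem it is the kernel of $J_y$ for an analytic submersion $J(y)$. For $W\in\mathcal E$ we have
\[
W(\D J)=[W,\D]J+\D(WJ)=0.
\]
So locally $\D J=\Phi(J)$ for an analytic vector field $\Phi$. If $\phi_\xi$ is its flow, then $I=\phi_{-\xi}(J)$ satisfies $(\p_\xi+\D)I=0$.

Finally, $r_m=r_{m-1}$ means that, at a generic jet, the projection which forgets $q_m$ is injective on $\mathcal Y=\ker I_y$. Hence $\p I/\p q_m$ has rank $d$, and $d$ suitable components of $I$ form a complete $\xi$-integral.
\end{proof}

\subsubsection*{Lower and upper bounds for the rank}

Let $u$ be a smooth solution on a rectangle $R$, and let $\eta=\eta_0$ be a horizontal line in $R$. Put $g_{-1}=0$ and define $d\times d$ matrix functions $g_k$ by the transport equations
\begin{equation}\label{eq:transport}
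(\p_\eta-f_{p_1})g_k=-\PP g_{k-1},\qquad g_0(\xi,\eta_0)=\mathrm{Id},\qquad g_k(\xi,\eta_0)=0\quad(k\ge1).
\end{equation}
A \emph{column} of a finite set $X\subset R$ is a non-empty intersection of $X$ with a vertical line. For a column $X'$, let $\rho(X')$ be the rank of the block matrix $(g_k(x))$ with rows $x\in X'$ and columns $k\ge0$.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(1)] The map $\ker\PP\ni v\mapsto v|_X$ has rank at least $\sum_{X'}\rho(X')$, where the sum is over the columns of $X$.
\item[(2)] Suppose that there is no complete $\xi$-integral, and let $S\subset\R^2$ be finite. There is a smooth solution near the origin such that, with $\eta_0=0$ and all sufficiently small $h$, every column $X'$ of $hS$ satisfies $\rho(X')\ge|X'|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We have $\PP(e^{\omega\xi}g)=e^{\omega\xi}\big(\omega(\p_\eta-f_{p_1})g+\PP g\big)$, and therefore
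\[
\PP\Big(e^{\omega\xi}\sum_{k\le N}\omega^{-k}g_k\Big)=\omega^{-N}e^{\omega\xi}\PP g_N.
\]
Remove the right side by solving a Goursat problem with zero data on the left and lower edges of $R$. The correction at a point is bounded by a constant times the supremum of the right side to the left of that point. We obtain matrix solutions of $\PP v_\omega=0$ with
\[
v_\omega=e^{\omega\xi}\Big(\sum_{k<N}\omega^{-k}g_k+O(\omega^{-N})\Big),\qquad\omega\to+\infty.
\]

Let $\sum_{x\in X}c_x^\top v(x)=0$ be a relation valid on $\ker\PP$. Let $X'$, at $\xi=\xi_*$, be the rightmost column on which $c$ is not zero. Insert $v_\omega$ and multiply by $e^{-\omega\xi_*}$. The other columns contribute exponentially small terms. As $N$ is arbitrary,
\[
\sum_{x\in X'}c_x^\top g_k(x)=0\qquad\text{for all }k.
\]
So $c|_{X'}$ lies in a space of dimension $d|X'|-\rho(X')$. Filtering the relations by their rightmost column shows that they form a space of dimension at most $d|X|-\sum\rho(X')$.

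(2) For $v\in\ker\PP$, the vector $z=(v,\p_\eta v,\dots,\p_\eta^mv)$ satisfies the linearised control system
\begin{equation}\label{eq:lincontrol}
\p_\xi z=F_yz+F_{p_1}v_\xi.
\end{equation}
This identity is a linear combination of $\eta$-derivatives of $\PP v=0$. It therefore also holds for the formal solution $e^{\omega\xi}\sum_k\omega^{-k}g_k$, for which $v_\xi=\omega e^{\omega\xi}\mathrm{Id}$ on $\eta=\eta_0$. Comparing powers of $\omega$ gives the recursion \eqref{eq:Y}. Hence
\begin{equation}\label{eq:jets}
(g_k,\p_\eta g_k,\dots,\p_\eta^mg_k)=Y_k\qquad\text{on }\eta=\eta_0,
\end{equation}
where $Y_k$ is evaluated at the jet of $u$.

By Proposition~\ref{prop:integrals}, $(r_m)$ is strictly increasing, so $r_m\ge m+1$. Choose a jet at which $r_m$ is attained for all $m<|S|$. Only finitely many $Y_k$, and hence finitely many jet variables, are involved. Let $u$ be a smooth solution that realises them at the origin.

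Consider a column of $S$ with $m+1$ points, and the corresponding column $X'$ of $hS$. Invertible row operations replace the values of $g_k$ on $X'$ by its divided differences of orders $j=0,\dots,m$. As $h\to0$ these converge to $\p_\eta^jg_k(0)/j!$. By \eqref{eq:jets} and lower semicontinuity of the rank, $\rho(X')\ge r_m\ge m+1$ for small $h$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let \eqref{eq:hyp} be Darboux integrable. There is a number $r$ such that, for every solution on a rectangle $R$ and every grid $X=\{\xi_1,\dots,\xi_K\}\times\{\eta_1,\dots,\eta_K\}\subset R$, the map $\ker\PP\ni v\mapsto v|_X$ has rank at most $d+2rK$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:integrals}, some $r$ bounds $(r_m)$ and the corresponding sequence with $\xi$ and $\eta$ exchanged.

We first reduce to analytic solutions. The rank is lower semicontinuous in $u$ and in the grid. We may thus assume that $X$ lies in the interior of $R$ and that $u$ has polynomial data on the left and lower edges. Then $u$ is analytic in the interior, by the following parameter argument (cf.\ \cite{Angenent}). Place the lower left corner at the origin. On a slightly smaller rectangle, $U=u(\alpha\xi,\beta\eta)$ solves
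\[
U_{\xi\eta}=\alpha\beta f(U,U_\xi/\alpha,U_\eta/\beta),
\]
and its data depend analytically on $(\alpha,\beta)$ near $(1,1)$. By the analytic implicit function theorem, so does $U$. Evaluation at a point with $\xi\eta\neq0$ proves the claim.

Shrink $R$ so that $u$ is analytic on $R$, and let $(\xi_0,\eta_0)$ be its new corner. By density of polynomial data it suffices to consider analytic $v\in\ker\PP$. Splitting the Goursat data, write $v=v^0+v^1+v^2$ with analytic elements of $\ker\PP$. Here $v^0$ has constant data, $v^1$ vanishes on $\xi=\xi_0$, and $v^2$ vanishes on $\eta=\eta_0$. The functions $v^0$ form a space of dimension $d$.

Fix $i$ and $m$. Let $\Psi$ be the transition matrix of $\p_\xi z=F_yz$ along $\eta=\eta_0$. For $v^1$, equation \eqref{eq:lincontrol} gives
\[
z(\xi_i)=\int_{\xi_0}^{\xi_i}\Psi(\xi_i,\xi)\,Y_0(\xi)\,v^1_\xi(\xi,\eta_0)\,\dd\xi.
\]
By \eqref{eq:Y}, the $k$th derivative of $\xi\mapsto\Psi(\xi_i,\xi)Y_0(\xi)$ at $\xi_i$ is $(-1)^kY_k(\xi_i)$. This function is analytic, so its columns stay in the span of the columns of the $Y_k(\xi_i)$. Therefore $z(\xi_i)$ lies in a fixed space of dimension at most $r$.

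For every $m$, the $m$-jets at $\eta_0$ of the functions $v^1(\xi_i,\cdot)$ thus span at most $r$ dimensions. As these functions are analytic, they themselves span at most $r$ dimensions. So the restrictions $v^1|_X$ span at most $rK$ dimensions. The same holds for $v^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that (i) forces the form \eqref{eq:hyp} (Steps 1 and 2), complete the equivalences (Step 3), and prove the two final assertions (Step 4).

\emph{Step 1.} Let $z_0\in Z$. Suppose that some $\zeta\in\C^n$ satisfies $\sum a^{kl}(z_0)\zeta_k\zeta_l=0$ and that the numbers $\zeta\cdot x$, $x\in S$, are distinct. We claim that $\rk(hS)=d|S|$ for all small $h$.

The polynomials $(\zeta\cdot x)^j$ are annihilated by $\PP_0=\sum a^{kl}(z_0)\p_k\p_l$. Take their real and imaginary parts for $0\le j<|S|$ and multiply them by the unit vectors of $\R^d$. This gives homogeneous polynomials $v_i\in\ker\PP_0$, of degrees $j_i$. By Vandermonde's determinant their restrictions span $(\R^d)^S$.

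Let $\ell$ be the affine function whose value and gradient at the origin are $z_0$. Choose a hyperplane through the origin that is non-characteristic for $\PP_0$. The Cauchy--Kovalevskaya theorem with parameters gives an analytic family $u_s$ of solutions near the origin with the Cauchy data of $\ell+\sum s_iv_i$. The function $\tilde v_i=\p_{s_i}u_s|_{s=0}$ solves the linearised equation and has the Cauchy data of $v_i$.

The linearised operator maps $\tilde v_i-v_i$ to a function with no Taylor terms of degree below $j_i-1$. If $\tilde v_i-v_i$ had a lowest Taylor term of degree at most $j_i$, that term would lie in $\ker\PP_0$ and have zero Cauchy data, so it would vanish. Hence $h^{-j_i}\tilde v_i(hx)\to v_i(x)$ as $h\to0$. This proves the claim.

\emph{Step 2.} Assume (i). By Step 1, for every $z_0$ the complex null cone of $a(z_0)$ lies in the finite union of the hyperplanes $\zeta\cdot(x-x')=0$, where $x\neq x'$ in $S$. For $n\ge3$ this cone is an irreducible quadric that lies in no hyperplane. So $n=2$.

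The cone then consists of two distinct lines, taken from a finite list of lines defined over $\R$. By continuity and connectedness of $Z$, the pair does not depend on $z_0$. Choose linear coordinates such that $\dd\xi$ and $\dd\eta$ span these lines. Then $a^{\xi\xi}=a^{\eta\eta}=0$, and the system has the form \eqref{eq:hyp}.

\emph{Step 3.} If there were no complete $\xi$-integral, Proposition~\ref{prop:lower} would give $\rk(hS)\ge|S|$ for all small $h$. The same applies with $\xi$ and $\eta$ exchanged. So (i) implies (ii). By Proposition~\ref{prop:upper}, (ii) implies (iii) for the lattice spanned by the coordinate vectors. Finally, (iii) implies (i) with $S=B_K$ and $K>C$.

\emph{Step 4.} If one stencil carries exact schemes for a sequence $h\to0$, then Lemma~\ref{lem:boundary} gives (i) with a sufficiently large block.

Now assume (ii), and choose $K$ with $K^2>d+2rK$. On the manifold of solutions, consider the sampling maps onto the initial segments of the ordered set $hB_K$. Their ranks are bounded and lower semicontinuous, so they are all locally constant on an open dense set. By Proposition~\ref{prop:upper}, at each solution in this set two consecutive segments have the same rank. The analytic constant rank theorem then expresses the additional value as a function of the preceding ones.
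\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

Section~\ref{sec:examples} shows that (c) implies (b). Indeed, a change of the field variable multiplies $\DEL(L_d)$ by a non-zero factor and so preserves exactness. By the definition of exactness, (b) implies (a).

Assume (a). Then condition (i) of Theorem~\ref{thm:main} holds. So $n=2$, and in suitable coordinates $L_{u_\xi u_\xi}=L_{u_\eta u_\eta}=0$. Therefore
\[
L=\alpha(u)u_\xi u_\eta+\beta(u)u_\xi+\gamma(u)u_\eta+W(u),
\]
and $\alpha$ has no zeros by regularity. The two middle terms are divergences. Take a primitive of $\sqrt{|\alpha|}$ as the new field variable. The equation becomes $u_{\xi\eta}=f(u)$.

This equation still satisfies (i), so it is Darboux integrable. By Lemma~\ref{lem:Lie} in the appendix, $f=\mu e^{\lambda u}$. If $\mu\lambda=0$, then $f$ is constant. Otherwise we replace $u$ by $-\lambda u/2$ and rescale $\xi$ to obtain \eqref{eq:Liouville}. \qed

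\subsection{Proof of Theorem~\ref{thm:fixed}}

\emph{The case $n=2$.} The equation is $u_{\xi\eta}=f(u)$ with $f=-\nabla V$. It is symmetric in $\xi$ and $\eta$, so it has no complete $\xi$-integral. The statement about $d=1$ follows from Lemma~\ref{lem:Lie}.

Let $\eta=\eta_0$ be the lower edge of $R$, and let $X'$ be a column of $X$ at $\xi=\xi_*$. The condition $\rho(X')\ge|X'|$ is open in the $\mathcal C^\infty$ topology. By Proposition~\ref{prop:lower}(1), it suffices to show that it is dense.

Parametrise the solutions by their data on $\xi=\xi_*$ and $\eta=\eta_0$. Put $\varphi=u(\xi_*,\cdot)$ and $p_j=\p_\xi^ju(\xi_*,\eta_0)$. The field equation and \eqref{eq:transport} give
\[
\p_\xi^{j+1}u(\xi_*,\eta)=p_{j+1}+\int_{\eta_0}^\eta\p_\xi^j\big(f(u)\big),\qquad g_{k+1}=-\p_\xi g_k+\int_{\eta_0}^\eta f'(u)g_k,
\]
with $g_0=\mathrm{Id}$. So $g_k(\xi_*,\cdot)$ is obtained from $\varphi$ and finitely many $p_j$ by sums, products, integrations and compositions with derivatives of $f$. These formulas make sense for \emph{all} $(\varphi,p)$, whether or not a solution exists on $R$. Each minor of $(g_k(x))_{x\in X',\,k\ge0}$ is thereby defined on the vector space of all $(\varphi,p)$, and it is analytic along straight lines.

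It is enough to find one $(\varphi,p)$ at which a minor of size $|X'|$ is non-zero. On the line joining any given data to this point, the minor then has only isolated zeros. Small displacements along this line are realised by small changes of the Goursat data.

Apply Proposition~\ref{prop:lower}(2) to $S=X'-(\xi_*,\eta_0)$. It gives a solution $\hat u$ near the origin whose amplitudes $\hat g_k$ have rank at least $|S|$ on $hS$ for small $h$. The Lorentz transform
\[
\hat u\big((\xi-\xi_*)/h,\;h(\eta-\eta_0)\big)
\]
solves the same equation. For small $h$ it is defined near the whole segment $R\cap\{\xi=\xi_*\}$. By \eqref{eq:transport}, its amplitudes are $h^{-k}\hat g_k\big((\xi-\xi_*)/h,\,h(\eta-\eta_0)\big)$. They have rank at least $|X'|$ on $X'$, as required.

\emph{The case $n\ge3$.} Let $u$ be any smooth solution on $R$. Choose a unit vector $\theta\in\R^{n-1}$ such that the phase $\psi=t+\theta\cdot x$ takes distinct values on $X$. This is possible because the excluded vectors form a nowhere dense subset of a sphere of positive dimension.

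The linearised operator is $\p_t^2-\Delta+V''(u)$. Geometric optics \cite{Lax} with phase $\psi$ and leading amplitude $\mathrm{Id}$ gives approximate solutions of any order. The energy estimate and Sobolev embedding correct them to exact matrix solutions $e^{i\omega\psi}\mathrm{Id}+O(\omega^{-1})$, uniformly on $R$.

A linear relation with coefficients $c_x$ would thus give $\sum_{x\in X}c_xe^{i\omega\psi(x)}\to0$ as $\omega\to\infty$. Multiplying by $e^{-i\omega\psi(x')}$ and averaging over $\omega$ shows $c_{x'}=0$ for each $x'\in X$. Since solutions depend smoothly on their Cauchy data, the sampling map has rank $d|X|$ at $u$. \qed

\begin{remark}[Schr\"odinger equation]
The second example of \cite{OffenPDE} discretises $i\Psi_t=-\Psi_{xx}+V'(|\Psi|^2)\Psi$, which is not of the form \eqref{eq:PDE}. Here a direct argument applies. Small Schwartz data give solutions on any prescribed bounded time interval. The linearisation at zero is complex linear. A relation between its values at points $(t_j,x_j)$ would therefore give $\sum_jc_je^{i(kx_j-k^2t_j)}=0$ for all $k\in\R$, with $c\neq0$. Exponentials of polynomials with non-constant differences are linearly independent. Hence every finite set $X$ has full rank $2|X|$.
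\end{remark}

\section{Consequences for the data-driven framework}\label{sec:learning}

We recall the method of \cite{OffenPDE}. Fix a mesh and a cell, and let $X$ be the stencil of $\DEL$. Let $U$ be a reproducing kernel Hilbert space of densities on a bounded open set $\Omega$. We assume that $U$ embeds continuously into $\mathcal C^2(\overline\Omega)$.

The Gaussian process associated with $U$ is conditioned on $\DEL(L_d)(\mathfrak u^{(k)})=0$ for the observed stencils with $k\le j$, and on finitely many linear normalisation conditions. We assume that these constraints are solvable for each $j$. The conditional mean $L_d^{(j)}$ is their solution of least norm. By \cite[\S5]{OffenPDE}, if the constraints for all $j$ have a common solution in $U$, then $L_d^{(j)}$ converges in $U$ to such a solution.

\begin{corollary}\label{cor:GP}
Consider \eqref{eq:wave} with $d=1$ under the assumptions of Theorem~\ref{thm:fixed}, with $X\subset R$. Let $\mathcal O$ be a non-empty open set of smooth solutions on $R$. Assume that $\Sigma=\{u|_X:u\in\mathcal O\}$ lies in the domain of $\DEL$, and that the observations form a dense sequence in $\Sigma$. Then one of the following holds.
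\begin{enumerate}
\item The norms $\|L_d^{(j)}\|_U$ tend to infinity.
\item The means converge to a density for which $\DEL$ and all first derivatives of $\DEL$ vanish at every point of $\Sigma$.
\end{enumerate}
In both cases the posterior variance of $\DEL(\cdot)(\mathfrak u)$ tends to zero for every $\mathfrak u\in\Sigma$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:fixed}, the sampling map is a submersion at a dense subset of $\mathcal O$. So the interior of $\Sigma$ is dense in $\Sigma$. If $\DEL(L_d)$ vanishes at all observations, it vanishes on $\Sigma$ by continuity. Its derivative then vanishes on the interior of $\Sigma$, and hence on $\Sigma$.

The norms $\|L_d^{(j)}\|_U$ are non-decreasing. If they are bounded, a weak limit point satisfies all constraints. The convergence result quoted above then gives the second alternative.

Let $N_j\subset U$ be the subspace defined by the homogeneous constraints at stage $j$. The posterior variance of a bounded functional is the squared norm of its restriction to $N_j$. The orthogonal projections onto $N_j$ converge strongly to the projection onto $\bigcap_jN_j$. By the first paragraph, $\DEL(\cdot)(\mathfrak u)$ vanishes on this intersection.
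\end{proof}

For $V(u)=u^2/2$, the corollary applies to the continuous counterpart of the wave experiment in \cite{OffenPDE}. No choice of kernel, cell, mesh or normalisation within this framework avoids the conclusion, and the posterior variance does not reveal it. The experiment in \cite{OffenPDE} itself is not affected, because its data solve a difference equation.

\section{Summary and further directions}\label{sec:summary}

We have determined when the samples of a continuous field theory of the form \eqref{eq:PDE} obey an exact local law on fine meshes. This happens precisely for Darboux integrable systems in two independent variables with constant characteristic directions. Among regular analytic first-order scalar Lagrangian theories, only the wave equation with a constant source and Liouville's equation remain. Both have exact discrete Lagrangian densities, given by \eqref{eq:LdWave} and \eqref{eq:LdLiouville}. For the other scalar theories, a discrete model learned from samples on a fine mesh has a model error even when the data are free of noise. A statistical framework for such data has to include this error.

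Three questions are not settled here. First, for Darboux integrable systems with $d>1$ we obtain exact recurrences locally, but we do not prove that they can be chosen variational. The Toda field theories are natural test cases. Second, systems with matrix-valued or degenerate principal parts are not classified. Third, it would be useful to know the smallest model error attainable on a given stencil, since this determines how far the interpolation conditions of the learning method must be relaxed.

\appendix

\section{Darboux integrable equations $u_{\xi\eta}=f(u)$}\label{app:Lie}

The following result is due to Lie \cite{Lie}. We include a proof for our definition, which allows integrals to depend on $\xi$ and $\eta$.

\begin{lemma}\label{lem:Lie}
Let $d=1$ and let $f$ be analytic on an interval. If $u_{\xi\eta}=f(u)$ has a complete $\xi$-integral, then $f=\mu e^{\lambda u}$ for some $\mu,\lambda\in\R$.
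\end{lemma}

\begin{proof}
For $j\ge1$ the function $F_j$ depends only on $q_0,\dots,q_{j-1}$, and $\p F_j/\p q_{j-1}=f'(u)$. By Proposition~\ref{prop:integrals} there is a least $m\ge1$ with $r_m=r_{m-1}$. Then $r_j=j+1$ for $j<m$, and $\mathcal Y$ is a graph $v_m=\sum_{j<m}M_jv_j$.

The proof of Proposition~\ref{prop:integrals} shows that $M$ is independent of the variables $p_j$. It is also independent of $q_m$, because $F$ and hence all $Y_k$ are. The last component of \eqref{eq:Riccati} reads $\D M_{m-1}=f'(u)$.

Choose a solution $G(q_0,\dots,q_j)\in\mathcal K$ of $\D G=f'(u)$ with $j$ minimal. Then $j<m$. The coefficient of $p_1$ in this equation gives $G_{q_0}=0$. If $j=0$, it follows that $f'=0$.

Let $j\ge1$ and put $\lambda=G_{q_j}$, which is non-zero by minimality. Differentiating $\D G=f'$ with respect to $q_j$ gives $\D\lambda=0$. By \eqref{eq:brackets}, all $Y_k$ annihilate $\lambda$. Since $r_j=j+1$, the function $\lambda$ is constant.

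If $j\ge2$, differentiation with respect to $q_{j-1}$ gives $\D G_{q_{j-1}}+\lambda f'=0$. Then $-G_{q_{j-1}}/\lambda$ is a solution that does not depend on $q_j$, contrary to minimality. So $j=1$ and $G=\lambda q_1+\mathrm{const}$. The equation $\D G=f'$ becomes $\lambda f=f'$.
\end{proof}

\end{document}
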